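# When Matching Loss Values Suffices: Tight Global Rates for Dynamic Importance Weighting and the Unique Role of the KL Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Dynamic importance weighting* (DIW) and its accelerated version (ADIW) reweight training data until their loss values are distributed like those of validation data. These are generally not the true importance weights, and existing analyses do not say which classifier they lead to. We answer this question for a nonparametric family of joint shifts that contains symmetric label noise. For every convex class of probabilistic classifiers and every initialization, $t$ rounds of exact DIW give excess test risk at most $\mathcal E^\circ+\sqrt{\Gamma\mathcal E^\circ}+2\Gamma/(t+1)$. Here $\mathcal E^\circ$ is the best excess risk in the class and $\Gamma$ is the strength of the shift. Both additional terms are tight up to constants. A one-pass form of ADIW also learns the test posterior, with a validation cost independent of the classifier's dimension. The divergence matters: *Kullback–Leibler* (KL) is the only Bregman divergence that rules out spurious equilibria whenever the classifier and weight models are well specified. Finally, we characterize the shifts under which the test posterior is a fixed point of DIW. Class-prior shift is not among them.

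## I. Introduction

*Joint distribution shift* occurs when training and test examples follow different distributions of inputs and labels. *Importance weighting* (IW) [4] corrects it through (i) *weight estimation* (WE), which fits the test-to-training density ratio, and (ii) *weighted classification* (WC), which trains on the reweighted data.

The ratio is hard to estimate for complex inputs. DIW [2] therefore alternates WE and WC, and estimates the ratio on a representation supplied by the current classifier. ADIW [1] replaces each WE solve by a warm-started gradient step and allows several divergences. In both methods the main representation is one number, the loss value of the example. Two limitations remain in the theory of this approach.

**Consistency Limitations.** Matching loss distributions makes the weighted risk equal the test risk at the current classifier. WC then compares that classifier with others, for which the equality fails. The justification in [2] assumes an invertible representation, and the risk consistency in [3] concerns the true ratio. The convergence theorem in [1] gives stationarity for the algorithm's own weighted objective. None of these results controls the test risk reached with loss-value weights.

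**Divergence Limitations.** All divergences have the same unrestricted minimizer, yet they perform differently in ADIW. Their theoretical comparison is left open in [1].

We therefore ask: *when does matching loss values lead to the test posterior, and does the answer depend on the divergence?* Our contributions are the following.

- **Global convergence.** We bound the test risk of exact DIW uniformly over initializations, input distributions and convex classifier classes, and give matching lower bounds.
- **Finite samples.** We prove that single warm-started KL steps suffice, with no coupling between the two learning rates.
- **Divergence.** We show that KL is the only Bregman divergence without spurious equilibria.
- **Scope.** We characterize the shift mechanisms for which the test posterior is a fixed point.

Section II gives the background and Section III the convergence results. Sections IV and V treat the divergence and the scope. Related work and proofs are in the appendices.

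## II. Background

### A. Problem Setting

Let the labels be $1,\dots,C$. Let $\mu$ be the test distribution of the input $x$, and let $\eta(x,y)=p_{\rm te}(y\mid x)$. Write
$$\langle h\rangle=\int\sum_{y=1}^C h(x,y)\,d\mu(x).$$
The training distribution has a density $q$ with respect to the same measure. Thus $\mathbb E_{\rm te}h=\langle\eta h\rangle$ and $\mathbb E_{\rm tr}h=\langle qh\rangle$.

A *classifier* $f$ assigns a probability vector $f(x,\cdot)$ to each input. We assume that it is bounded away from zero, by a constant that may depend on $f$. Its cross-entropy loss is $z_f=-\log f$. Put $d(u,v)=u\log(u/v)-u+v$, with $d(0,v)=v$. The excess test risk is
$$\mathcal E(f)=\langle\eta\log(\eta/f)\rangle=\langle d(\eta,f)\rangle .$$

We train over a class $\mathcal F$ that is *convex in the predicted probabilities*, and set $\mathcal E^\circ=\inf_{\mathcal F}\mathcal E$. Examples are linear probability models, Lipschitz classes, and the ensembles of any family of networks.

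### B. Importance Weighting

The true weight is $w^*=\eta/q$. We measure the error of a weight $w\ge0$ by
$$K(w)=\langle d(\eta,wq)\rangle=\mathbb E_{\rm tr}w-\mathbb E_{\rm te}\log w+\text{const}.\tag{1}$$
This is the objective of KL importance estimation [5] in its unnormalized form [7], [8].

### C. Dynamic Importance Weighting

The density ratio between the test and training laws of $z_f$, evaluated at $z_f$, is
$$w_f=\mathbb E_{\rm tr}[w^*\mid z_f].$$
It is the population solution of unrestricted WE for every divergence in [1]. *Exact DIW* iterates
$$f_{t+1}\in\arg\min_{f\in\mathcal F}\ \mathbb E_{\rm tr}[w_{f_t}\,z_f],\tag{2}$$
where we assume that the minimum is attained. A classifier is a *fixed point* if it minimizes the risk weighted by its own weights. Table I compares the available guarantees.

**Table I. Guarantees for reweighting methods.**

| Analysis | Information used for the weights | Guarantee |
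|---|---|---|
| DIW [2] | Invertible representation | Weights equal $w^*$ |
| Noise reweighting [9], [10] | Transition matrix and estimated posterior | Consistency given accurate estimates |
| Learning to reweight [11] | Validation gradients | Stationarity of the validation loss |
| ADIW [1] | Loss values | Stationarity of the weighted objective |
| This paper (convex $\mathcal F$, Assumption 1) | Loss values | Tight global bound on the test risk |

## III. Global Convergence of Dynamic Importance Weighting

### A. A Family of Joint Shifts

**Assumption 1 (Flattening shift).** We have $q=g(\eta)$ for a function $g:[0,1]\to[0,\infty)$ that is positive on $(0,1]$. For some $\tau>0$,
$$\frac{g(u)}{u}\ \text{ is nonincreasing},\qquad \frac{g(u)}{u+\tau}\ \text{ is nondecreasing}.$$
The *strength* of the shift is $\Gamma=C\tau$.

The first condition says that unlikely labels are over-represented in training. The second limits how far this can go. The learner does not know $g$.

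For *symmetric label noise*, a label is replaced by a uniformly random one with probability $\rho\in(0,1)$. Then $g(u)=(1-\rho)u+\rho/C$ and $\Gamma=\rho/(1-\rho)$.

More generally, every concave $g\ge0$ with $g'(1)>0$ qualifies, for any positive $\tau\ge g(1)/g'(1)-1$. This includes tempering, $g\propto u^\kappa$ with $0<\kappa<1$. It also includes discarding easy examples, $g\propto u(1-\kappa u)$ with $0<\kappa<1/2$. Such shifts change both the input distribution and the posterior, and in general no transition matrix describes them.

We will also use the *oracle weight function*
$$\omega^\circ(z)=e^{-z}/g(e^{-z}),$$
which returns the true weights when applied to the losses of $\eta$.

### B. Convergence Analysis

**Theorem 1 (Global convergence of DIW).** *Suppose that Assumption 1 holds and $\mathcal F$ is convex. For every initial classifier $f_0$ and every $t\ge1$, the iteration (2) satisfies*
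$$\mathcal E(f_t)\le\mathcal E^\circ+\sqrt{\Gamma\mathcal E^\circ}+\frac{2\Gamma}{t+1}.$$
*If $\mathcal E^\circ=0$, the test risk is also nonincreasing in $t$.*

For symmetric noise, the overhead depends only on $\rho$, $t$ and $\mathcal E^\circ$. In particular, it does not grow with the number of classes. The proof rests on two inequalities:
$$\mathcal E(f_{t+1})\le\mathcal E^\circ+K(w_{f_t}),\qquad K(w_f)+\frac{K(w_f)^2}{\Gamma}\le\mathcal E(f).$$
By the first, WC returns a classifier as accurate as its weights, up to $\mathcal E^\circ$. By the second, loss matching returns weights strictly more accurate than any imperfect classifier that produced the losses. Together they resolve, for these shifts, the circular dependency between WE and WC identified in [2].

Independence of the initialization comes from matching the actual loss distributions. It fails if $w_{f_t}$ is replaced by $\omega^\circ(z_{f_t})$, even though this replacement uses the true $g$. To see this, take one input, two classes, symmetric noise and an unrestricted class. A round then multiplies the predicted odds by at most $(1+1/\tau)^2$. Hence the risk after $t$ rounds is unbounded over initializations.

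**Theorem 2 (Tightness).** *Consider binary symmetric noise of any strength $\Gamma>0$.*

1. *For every integer $t\ge\max\{1,\Gamma\}$, there are a test distribution, a convex class containing $\eta$, and an initialization such that $\mathcal E(f_t)\ge10^{-5}\,\Gamma/t$.*
2. *There are test distributions and convex classes with arbitrarily small $\mathcal E^\circ>0$ for which (2) stays forever at a classifier $f$ with $\mathcal E(f)\ge\mathcal E^\circ+\sqrt{\Gamma\mathcal E^\circ}/144$.*

### C. The One-Pass ADIW Algorithm

We now replace both exact steps by single stochastic updates. Let $f_\theta$ be affine in $\theta\in\Theta$, with losses in $[0,M]$. Let $\omega_\beta(z)=\beta^\top\psi(z)$ for $\beta\in Q$, with $\psi$ bounded and $\omega_\beta$ bounded away from zero on $[0,M]$. The sets $\Theta$ and $Q$ are convex and compact, with diameters $D_\Theta$ and $D_Q$. We write $\Pi$ for Euclidean projection.

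> **Algorithm 1: One-pass ADIW with the KL divergence.**
>
> **Require:** $\theta_1\in\Theta$, $\beta_1\in Q$, budgets $n_{\rm v}\le n_{\rm tr}$, step sizes $\alpha,\gamma$.
>
> For $t=1,\dots,n_{\rm tr}$:
>
> 1. Draw a fresh training example and compute its loss $z$ under $f_{\theta_t}$.
> 2. Set $\theta_{t+1}=\Pi_\Theta\big(\theta_t-\alpha\,\omega_{\beta_t}(z)\nabla_\theta z\big)$.
> 3. Independently, with probability $n_{\rm v}/n_{\rm tr}$, draw a fresh validation example from the test distribution. Compute its loss $z'$ under $f_{\theta_t}$ and set $\beta_{t+1}=\Pi_Q\big(\beta_t-\gamma[\psi(z)-\psi(z')/\omega_{\beta_t}(z')]\big)$. Otherwise set $\beta_{t+1}=\beta_t$.
>
> **Return** the average $\bar\theta$ of $\theta_1,\dots,\theta_{n_{\rm tr}}$.

The algorithm uses $n_{\rm v}$ validation examples in expectation. It differs from ADIW-KL in [1] by using fresh examples, a fixed basis, the objective (1), intermittent WE updates, and the weights from before the current update.

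Let $G_\Theta$ and $G_Q$ bound the norms of the stochastic gradients in steps 2 and 3. Write $\|f-\eta\|^2=\int(\sum_y|f-\eta|)^2d\mu$. The excess classification error of $f$ is at most $\|f-\eta\|$.

**Theorem 3 (Convergence of ADIW).** *Suppose that Assumption 1 holds, and that some $\beta^\circ\in Q$ satisfies $\omega^\circ\le\omega_{\beta^\circ}\le\omega^\circ+\xi$ on $[0,M]$. With $\alpha=D_\Theta/(G_\Theta\sqrt{n_{\rm tr}})$ and $\gamma=D_Q/(G_Q\sqrt{n_{\rm v}})$,*
$$\mathbb E\|f_{\bar\theta}-\eta\|^2\le2(1+\Gamma)\left(\mathcal E^\circ+\xi+\frac{D_\Theta G_\Theta}{\sqrt{n_{\rm tr}}}+\frac{D_QG_Q}{\sqrt{n_{\rm v}}}\right).$$

The validation term involves only a model of one real variable. The ratio $w_{f_{\theta_t}}$ changes at every step, but WE does not have to track it. It only has to compete with the fixed function $\omega^\circ$.

One weight model serves every shift of strength $\Gamma$. Indeed, Assumption 1 and $\langle q\rangle=1$ give $1/(1+\Gamma)\le g(1)\le1$, and $\log\omega^\circ$ is nonincreasing and 1-Lipschitz. A histogram basis with $b$ equal bins and $Q=[e^{-M},1+\Gamma]^b$ therefore achieves $\xi\le(1+\Gamma)M/b$.

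## IV. Choice of Divergence

Once the weight model is restricted, different divergences give different weights. Bregman ratio fitting [7] takes $\Phi\in C^2(0,\infty)$ with $\Phi''>0$ and minimizes
$$J_\Phi(w)=\mathbb E_{\rm tr}[w\Phi'(w)-\Phi(w)]-\mathbb E_{\rm te}[\Phi'(w)].$$
KL corresponds to $\Phi(u)=u\log u-u$. *Least-squares importance fitting* (LSIF) [6] corresponds to $\Phi(u)=u^2/2$.

Let $\mathcal F$ be convex, and let $\Omega$ be a convex set of positive continuous functions of the loss. The pair is *well specified* if $\eta\in\mathcal F$ and $\omega^\circ\in\Omega$. We call $(f,\omega)\in\mathcal F\times\Omega$ an *equilibrium* if both of the following hold:

- $f$ minimizes over $\mathcal F$ the training risk with frozen weights $\omega(z_f)$.
- $\omega$ satisfies the first-order condition for minimizing $J_\Phi(\omega(z_f))$ over $\Omega$.

We call $\Phi$ *safe* if, under Assumption 1, every equilibrium of every well-specified pair has $f=\eta$.

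**Theorem 4 (Only KL is safe).** *The generator $\Phi$ is safe if and only if $u\Phi''(u)$ is constant, that is, if and only if it generates a positive multiple of the KL divergence. For LSIF, an equilibrium with $f\ne\eta$ exists in some well-specified pair for every symmetric noise level $\rho\in(0,1)$ and every $C\ge5$.*

The counterexample uses two basis functions with nonnegative coefficients. Since the LSIF objective is convex, solving both steps exactly does not escape it.

In the experiments of [1], the KL variant has the best top-1 accuracy on ImageNet, and the least-squares variant is the least robust on CIFAR-100. Theorem 4 agrees with this ordering. As a worst-case statement about convex classes, it does not establish the cause.

## V. Shifts That Loss Values Do Not Correct

We next show that the form $q=g(\eta)$ in Assumption 1 is forced. A *mechanism* is a continuous map $\Psi$ from the open probability simplex to $(0,\infty)^C$. It produces the training density $q(x,y)\propto\Psi_y(\eta(x,\cdot))$. Class-conditional noise and class-prior shift are linear mechanisms.

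**Theorem 5 (Correctable mechanisms).** *Let $C\ge3$, and consider test distributions with finitely many inputs and positive posteriors. The following are equivalent.*

1. *For each such distribution, $\eta$ is a fixed point of (2) over the class of all classifiers.*
2. *There is a function $g$ with $\Psi_y(p)=g(p_y)$ for all $p$ and $y$.*

*If $g$ is also strictly increasing, then $\eta$ is the only fixed point in every convex class containing it.*

A linear mechanism of this form is $\Psi_y(p)=ap_y+c$, which is symmetric noise. Thus pair-flip noise and nontrivial class-prior shift fail condition 1. For flexible models there is a stronger obstruction.

**Proposition 6 (Class rankings are preserved).** *Give each input its own logit vector, initialized at zero. Train it by gradient descent with step size $\alpha$ on the weighted conditional training risk, using frozen weights $\omega_t(z_{f_t})$ at step $t$. Suppose that every $\omega_t$ is $L$-Lipschitz with values in $(0,W]$, and that $\alpha(L+W)\le1$. Then, under any shift and for all $t\ge1$,*
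$$p_{\rm tr}(j\mid x)>p_{\rm tr}(k\mid x)\ \Longrightarrow\ f_t(x,j)>f_t(x,k).$$

In this setting, no choice of validation data or divergence changes a prediction of unweighted training. The proposition concerns weights that depend on the current loss. It does not cover the variants in [1] that store a separate weight for each example.

Class-prior shift has a simple repair: match the pair $(z_f,y)$ in place of $z_f$. The proofs of Theorems 1 and 3 then apply unchanged when each label has its own function $g_y$ satisfying Assumption 1. Class-prior shift is the case $g_y(u)=u\,p_{\rm tr}(y)/p_{\rm te}(y)$.

## VI. Conclusions

We showed that matching loss values learns the test posterior under an unknown flattening shift, and determined the worst-case rate of exact DIW. Single warm-started updates suffice with the KL divergence, while every other Bregman divergence admits spurious equilibria.

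The convergence results require convexity in the predicted probabilities, so they do not cover a single softmax network. The finite-sample result assumes fresh examples, and we do not claim that its rate is optimal. Future work includes reused examples and the analysis of restricted kernel and Wasserstein estimators.

## Appendix A. Discussion of Related Approaches

**Reweighting with a Noise Model.** Liu and Tao [9] derive weights from noise rates and an estimated posterior. Xia et al. [10] compute them from a transition matrix and the current classifier. For symmetric noise their weights are $\omega^\circ(z_f)$. These are proportional to the responsibilities of the classical EM algorithm [15] for a mixture with a uniform background. We use this function only as a comparator, since DIW has no noise model. We claim no statistical advantage over specialized methods when the noise is known to be symmetric.

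**Learned Weights.** The methods in [11]–[13] obtain weights from validation gradients. Among them, [12] also models the weight as a function of the loss. Arazo et al. [14] fit a mixture to the training losses without validation data.

**Proof Techniques.** Lemma 1 is a standard information-projection inequality in the spirit of [16]. Equation (5) is the calibration–refinement decomposition [17]. Conditioning importance weights on a statistic is studied in [18], and Appendix E uses the online gradient bound of [19]. To our knowledge, Lemma 3 and the construction for Theorem 4 are new.

## Appendix B. Auxiliary Lemmas

For classifiers $f,h$ and a weight $w$, define
$$\Delta(w,f,h)=\langle wq\,(h/f-1)\rangle.$$
This is minus the derivative of the weighted risk at $f$ in the direction $h-f$. The weighted risk is convex. Hence $f$ minimizes it over a convex class if and only if $\Delta(w,f,h)\le0$ for all $h$ in the class.

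**Lemma 1.** *For all $w$, $f$ and $h$, we have $\mathcal E(f)\le\mathcal E(h)+K(w)+\Delta(w,f,h)$.*

*Proof.* We may assume $K(w)<\infty$, so that $wq>0$ almost everywhere on $\{\eta>0\}$. On this set, $\log u\le u-1$ gives
$$\eta\log\frac hf=\eta\log\frac{\eta}{wq}+\eta\log\frac{wqh}{\eta f}\le d(\eta,wq)+wq\Big(\frac hf-1\Big).$$
Where $\eta=0$, the right side equals $wqh/f\ge0$. Integrating proves the claim. ∎

**Lemma 2.** *Under Assumption 1, let $u\in[0,1]$, $v\in(0,1]$ and $r=(u+\tau)/(v+\tau)$. Then*
$$d\Big(u,\frac{v\,g(u)}{g(v)}\Big)\le d(u,vr)\le d(u,v)-d(u+\tau,v+\tau).\tag{3}$$
*Consequently, every classifier satisfies*
$$K(\omega^\circ(z_f))\le\mathcal E(f)-\frac{\|f-\eta\|^2}{2(1+\Gamma)}.\tag{4}$$

*Proof.* By Assumption 1, $g(u)/g(v)$ lies between $u/v$ and $r$. Thus $vg(u)/g(v)$ lies between $u$ and $vr$. The function $d(u,\cdot)$ is convex and minimized at $u$, which gives the first inequality. The second follows from the identity
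$$d(u,v)-d(u,vr)-d(u+\tau,v+\tau)=\tau(r-1-\log r)\ge0.$$
For (4), put $u=\eta$ and $v=f$ and integrate. At each input, the vectors $\eta+\tau$ and $f+\tau$ both have mass $1+\Gamma$. Pinsker's inequality therefore gives $\langle d(\eta+\tau,f+\tau)\rangle\ge\|f-\eta\|^2/(2(1+\Gamma))$. ∎

**Lemma 3.** *Under Assumption 1, every classifier satisfies $K(w_f)\le\Gamma$ and $K(w_f)+K(w_f)^2/\Gamma\le\mathcal E(f)$.*

*Proof.* Let $\mathbb E_f$ denote conditional expectation given the number $f(x,y)$, under the probability measure $\langle\cdot\rangle/C$. Define
$$s=\mathbb E_f\eta,\qquad r=\frac{\eta+\tau}{s+\tau},\qquad A=\mathbb E_f\Big[\eta\log\frac{\eta}{sr}\Big],\qquad B=\mathbb E_f[\eta\log r].$$
On $\{s=0\}$ we have $\eta=0$ almost everywhere, and we set $A$, $B$ and $s/g(s)$ to zero. Since $\mathbb E_fr=1$, we have $A=\mathbb E_f\,d(\eta,sr)\ge0$.

*a) Bounding the weight error.* If $w$ is a function of $z_f$, then (1) equals $\mathbb E_{\rm tr}[w-w_f\log w]$ up to a constant. This is minimized at $w=w_f$. The weight $s/g(s)$ is a function of $z_f$, so (3) with $v=s$ gives
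$$K(w_f)\le K(s/g(s))\le\langle A\rangle.$$

*b) Decomposing the risk.* Since $\langle s\rangle=\langle f\rangle=1$, Gibbs' inequality gives
$$\langle A\rangle+\langle B\rangle=\Big\langle\eta\log\frac\eta s\Big\rangle=\mathcal E(f)-\Big\langle s\log\frac sf\Big\rangle\le\mathcal E(f).\tag{5}$$

*c) Comparing $A$ and $B$.* Work on $\{s>0\}$, and put $V=\mathbb E_f[1/r]-1\ge0$. From $\eta=(s+\tau)r-\tau$ we obtain
$$\mathbb E_f[\eta/r]=s-\tau V,\qquad \mathbb E_f[\eta^2/r]=s^2+\tau^2V.$$
The inequality $\log r\ge1-1/r$ gives $B\ge\tau V$. Next apply Jensen's inequality to the conditional law tilted by $\eta/s$, and then use $\log(1+u^2)\le u$ for $u\ge0$:
$$A\le s\log\frac{\mathbb E_f[\eta^2/r]}{s^2}=s\log\Big(1+\frac{\tau^2V}{s^2}\Big)\le\tau\sqrt V\le\sqrt{\tau B}.$$
Since $\langle\tau\rangle=\Gamma$, Cauchy–Schwarz yields $\langle A\rangle^2\le\Gamma\langle B\rangle$. Together with parts a) and b), this proves the second claim.

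Finally, $\eta/r\le s+\tau$ gives $A\le s\log(1+\tau/s)\le\tau$. Hence $K(w_f)\le\langle A\rangle\le\Gamma$. ∎

## Appendix C. Proof of Theorem 1

Write $K_t=K(w_{f_t})$. Optimality in (2) gives $\Delta(w_{f_t},f_{t+1},h)\le0$ for all $h\in\mathcal F$. By Lemmas 1 and 3,
$$K_{t+1}+K_{t+1}^2/\Gamma\le\mathcal E(f_{t+1})\le\mathcal E^\circ+K_t,\qquad K_0\le\Gamma.\tag{6}$$

Let $b_t=\sqrt{\Gamma\mathcal E^\circ}+2\Gamma/(t+2)$, so that $K_0\le b_0$. We have
$$\frac{b_{t+1}^2}{\Gamma}\ge\mathcal E^\circ+\frac{4\Gamma}{(t+3)^2}\ge\mathcal E^\circ+\frac{2\Gamma}{(t+2)(t+3)}=\mathcal E^\circ+b_t-b_{t+1}.$$
The map $u\mapsto u+u^2/\Gamma$ is increasing on $[0,\infty)$, so induction gives $K_t\le b_t$. By (6), $\mathcal E(f_t)\le\mathcal E^\circ+b_{t-1}$, which is the stated bound.

If $\mathcal E^\circ=0$, then $\mathcal E(f_{t+1})\le K_t\le\mathcal E(f_t)$. ∎

## Appendix D. Proof of Theorem 2

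Here $\Gamma=2\tau$. A subscript $y\in\{1,2\}$ denotes the coordinate for label $y$. With $s$ as in Lemma 3, the weighted training density under symmetric noise is
$$m=w_fq=s\,\frac{\eta+\tau}{s+\tau},\tag{7}$$
which lies between $s$ and $\eta$. We use the elementary bounds
$$\frac{(u-v)^2}{2\max\{u,v\}}\le d(u,v)\le\frac{(u-v)^2}{v}.$$

*a) The rate in $t$.* Let $\epsilon=\Gamma/(432t)$, which is less than $1/8$. Let $x$ be uniform on the unit disc, so that $\mathbb E[xx^\top]=I/4$. Define
$$f_\theta(x,1)=\epsilon(2+\theta^\top x),\qquad\|\theta\|_2\le1,$$
and let $\eta=f_{\theta^*}$ for a unit vector $\theta^*$. All probabilities of label 1 lie in $[\epsilon,3\epsilon]$.

For $\theta\ne0$, the loss determines exactly the label and $\theta^\top x$. By symmetry of the disc, $s=f_{\theta'}$, where $\theta'$ is the orthogonal projection of $\theta^*$ onto the line through $\theta$.

Let $R$ be the weighted risk for the density (7), as a function of the parameter. Since $m_1\ge\epsilon$,
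$$\nabla^2R\succeq\frac{\epsilon\cdot\epsilon^2}{(3\epsilon)^2}\,\mathbb E[xx^\top]=\frac{\epsilon}{36}I.$$
Moreover,
$$\nabla R(\theta')=-\epsilon^2\,\mathbb E\Big[\Big(\frac1{s_1+\tau}+\frac1{s_2+\tau}\Big)xx^\top\Big](\theta^*-\theta'),$$
which has norm at most $\epsilon^2/(2\tau)=\epsilon^2/\Gamma$. Since $\theta'$ is feasible, strong convexity places the next iterate within $36\epsilon/\Gamma=1/(12t)$ of $\theta'$.

Suppose the angle between $\theta$ and $\theta^*$ lies in $[\pi/6,\pi/3]$. Then $\theta'$ points along $\theta$ and has norm at least $1/2$. One round therefore changes the angle by at most $\arcsin(1/(6t))\le\pi/(12t)$.

Start at angle $\pi/4$. The angle stays in this interval for $t$ rounds, so the final parameter is at distance at least $1/2$ from $\theta^*$. Its excess risk is at least
$$\frac{\epsilon^2(1/2)^2/4}{6\epsilon}=\frac\epsilon{96}\ge10^{-5}\,\frac\Gamma t.$$

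*b) The misspecification term.* Let $0<\epsilon\le\min\{1/8,\Gamma/1728\}$ and $b=\sqrt{12\epsilon/\Gamma}\le1/12$. Let $x=\pm1$ with equal probability, and set
$$\eta_1=\epsilon(2+x),\qquad f_1=\epsilon(2-b),\qquad h_1=\epsilon(2+x-2b).$$
Let $\mathcal F$ be the segment from $f$ to $h$. Every member predicts label 1 with mean probability below $2\epsilon$. Hence $\eta\notin\mathcal F$ and $\mathcal E^\circ>0$.

At $f$ we have $s_1=2\epsilon$. By (7),
$$\Delta(w_f,f,h)=-\epsilon^2b^2\sum_y\frac1{f_y}+\epsilon^2\sum_y\frac{s_y}{(s_y+\tau)f_y}\le-\frac{\epsilon b^2}{2}+\frac{3\epsilon^2}{\tau}=0.$$
The weighted risk is strictly convex on the segment. Thus $f$ is its unique minimizer, and DIW stays at $f$.

Since $h_1\ge\epsilon/2$ and $h_2\ge1/2$,
$$\mathcal E^\circ\le\mathcal E(h)\le4\epsilon^2b^2\Big(\frac2\epsilon+2\Big)\le\frac{144\epsilon^2}{\Gamma}\le\frac\epsilon{12}.$$
On the other hand, $\mathcal E(f)\ge\epsilon^2\,\mathbb E(x+b)^2/(6\epsilon)\ge\epsilon/6$. Therefore $\mathcal E(f)-\mathcal E^\circ\ge\epsilon/12\ge\sqrt{\Gamma\mathcal E^\circ}/144$. ∎

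## Appendix E. Proof of Theorem 3

*a) Reduction to two regrets.* Put $f_t=f_{\theta_t}$, $w_t=\omega_{\beta_t}(z_{f_t})$ and $J_t(\beta)=K(\omega_\beta(z_{f_t}))$. By (1), $J_t$ is convex and $J_t(\beta^\circ)\le K(\omega^\circ(z_{f_t}))+\xi$.

Fix $\theta\in\Theta$, and combine Lemma 1 with (4). The terms $\mathcal E(f_t)$ cancel, leaving
$$\frac{\|f_t-\eta\|^2}{2(1+\Gamma)}\le\mathcal E(f_\theta)+\xi+\Delta(w_t,f_t,f_\theta)+\big[J_t(\beta_t)-J_t(\beta^\circ)\big].\tag{8}$$

Consider any projected updates $v_{t+1}=\Pi(v_t-\lambda\hat g_t)$ on a convex set of diameter $D$. For a fixed $v$ in the set, expanding $\|v_{t+1}-v\|_2^2$ and telescoping gives
$$\sum_t\hat g_t^\top(v_t-v)\le\frac{D^2}{2\lambda}+\frac\lambda2\sum_t\|\hat g_t\|_2^2.\tag{9}$$

*b) The classifier regret.* The model is affine, so $(\nabla_\theta z)^\top(\theta_t-\theta)=f_\theta/f_t-1$. Given the past, the $t$-th summand on the left of (9) therefore has mean $\Delta(w_t,f_t,f_\theta)$. Our choice of $\alpha$ gives
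$$\frac1{n_{\rm tr}}\sum_t\mathbb E\,\Delta(w_t,f_t,f_\theta)\le\frac{D_\Theta G_\Theta}{\sqrt{n_{\rm tr}}}.$$

*c) The weight regret.* Let $p=n_{\rm v}/n_{\rm tr}$, and regard a skipped update as a zero gradient. Given the past, the gradient has mean $p\nabla J_t(\beta_t)$ and second moment at most $pG_Q^2$. By convexity and (9),
$$p\sum_t\mathbb E[J_t(\beta_t)-J_t(\beta^\circ)]\le\frac{D_Q^2}{2\gamma}+\frac{\gamma n_{\rm v}G_Q^2}{2}=D_QG_Q\sqrt{n_{\rm v}}.$$
The average regret is thus at most $D_QG_Q/\sqrt{n_{\rm v}}$.

Now average (8), apply Jensen's inequality to $\|\cdot-\eta\|^2$, and take the infimum over $\theta$. ∎

## Appendix F. Proof of Theorem 4

Put $\chi(u)=u\Phi''(u)$. The derivative of $J_\Phi$ at $w$ in the direction $v$ is
$$\big\langle\chi(w)\,(wq-\eta)\,v/w\big\rangle.\tag{10}$$

*a) KL is safe.* If $\chi$ is constant, then $J_\Phi$ is a positive multiple of $K$ plus a constant, and is convex. The weight $w$ of an equilibrium therefore satisfies $K(w)\le K(\omega^\circ(z_f))$. Also $\Delta(w,f,\eta)\le0$. Lemma 1 and (4) give
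$$\mathcal E(f)\le K(w)\le\mathcal E(f)-\frac{\|f-\eta\|^2}{2(1+\Gamma)},$$
so $f=\eta$.

*b) Choosing the distribution.* Suppose $\chi$ is not constant. Choose $u_1,u_2>0$ with $\chi(u_1)>\chi(u_2)$. Choose $a\in(0,1)$ so small that $k_i=au_i<1$ and
$$c_1:=\chi(u_1)(1-\sqrt{k_1})^2>\chi(u_2)(1+\sqrt{k_2})^2=:c_2.$$
Use symmetric noise with $\rho=1-a$. Then $g(u)=a(u+\tau)$ with $\tau=(1-a)/(aC)$.

Set $p_i=\tau k_i/(1-k_i)$, so that $p_i/(p_i+\tau)=k_i$ and $p_i/g(p_i)=u_i$. Take $C\ge5$ so large that $2p_1+2p_2<1$. For LSIF we have $\chi(u)=u$. All these requirements can then be met for any given $a$ and $C\ge5$, by taking $u_1$ small and $u_2$ much smaller.

There is a single input. Its posterior $\eta$ equals $p_1$ on one pair of labels and $p_2$ on a second pair. The other $C-4$ labels share the remaining mass equally, with value $p_0$ each.

*c) Choosing the classifier and weights.* Fix $0<N_1<N_2$ with $c_1N_1>c_2N_2$. Let $\lambda_1=\sqrt{k_1}$ and $\lambda_2=-\sqrt{k_2}$. For small $\epsilon>0$, define on the two labels of pair $i$
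$$\delta=\pm\epsilon\,(N_ip_i/\sqrt{k_i})^{1/2},\qquad f=p_i-\delta,\qquad m=f+\lambda_i\delta.$$
On the other labels, set $\delta=0$, $f=p_0$ and $m=p_0+\sigma$, with $\sigma$ chosen below. Put $w=m/q$.

For small $\epsilon$, the five values of $f$ are distinct. Hence $w=\omega(z_f)$ for some positive continuous $\omega$. Let $\mathcal F$ be the segment from $f$ to $\eta$, and let
$$\Omega=\{\beta_1\omega+\beta_2\omega^\circ:\ \beta\ge0,\ \beta\ne0\}.$$
This pair is well specified.

*d) Optimality of the classifier.* Since $\sum_y\delta=0$,
$$\Delta(w,f,\eta)=\sum_y\frac{(m-f)\delta}{f}=2\epsilon^2(N_1-N_2)+o(\epsilon^2)<0.$$
Thus $f$ minimizes the weighted risk over $\mathcal F$.

*e) Optimality of the weights.* In the direction $\omega$, the derivative (10) is $\sum_y\chi(w)(m-\eta)$. On pair $i$ we have $m-\eta=(\lambda_i-1)\delta$, and $w\to u_i$ as $\epsilon\to0$. The two signs of $\delta$ cancel to leading order, so the pairs contribute $o(\epsilon)$. The other labels contribute
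$$(C-4)\,\chi\Big(\frac{p_0+\sigma}{g(p_0)}\Big)\,\sigma.$$
Since $\chi$ is positive and continuous, the intermediate value theorem gives $\sigma=o(\epsilon)$ for which the total is zero. Fix this $\sigma$.

Next let $m^\circ=\omega^\circ(z_f)\,q$. It equals $f+(k_i+o(1))\delta$ on pair $i$, and $p_0$ elsewhere. In the direction $\omega^\circ-\omega$, the derivative (10) is
$$\begin{aligned}\sum_y\chi(w)\frac{(m-\eta)(m^\circ-m)}{m}&=2\epsilon^2\sum_{i=1}^2\chi(u_i)(1-\lambda_i)(\lambda_i-k_i)\frac{N_i}{\sqrt{k_i}}+o(\epsilon^2)\\&=2\epsilon^2(c_1N_1-c_2N_2)+o(\epsilon^2)>0.\end{aligned}$$
Here the labels outside the pairs contribute $O(\sigma^2)=o(\epsilon^2)$.

Every feasible direction at $\omega$ has the form $(\beta_1+\beta_2-1)\omega+\beta_2(\omega^\circ-\omega)$ with $\beta_2\ge0$, so its derivative is nonnegative. Thus $(f,\omega)$ is an equilibrium with $f\ne\eta$. ∎

## Appendix G. Proofs of Theorem 5 and Proposition 6

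*a) The fixed-point condition.* Over all classifiers, the minimizer of the weighted risk is proportional to $wq$ at each input. Hence $\eta$ is a fixed point if and only if, at each input, $w_\eta/w^*$ does not depend on the label.

If $\Psi_y(p)=g(p_y)$, then $w^*$ is a function of $z_\eta$. Thus $w_\eta=w^*$, and condition 1 holds.

*b) Necessity.* Assume condition 1. Take two equally likely inputs $x,x'$ with posteriors $p,p'$ satisfying $p_j=p'_k$. Suppose first that there is no other equality among these $2C$ coordinates.

Every input–label pair other than $(x,j)$ and $(x',k)$ is identified by its loss, so $w_\eta=w^*$ there. By part a), the same equality holds at $(x,j)$ and $(x',k)$. These two pairs have the same loss and hence the same weight. It follows that $\Psi_j(p)=\Psi_k(p')$.

Since $C\ge3$, such posteriors are dense among all $p,p'$ with $p_j=p'_k$. By continuity, the equality holds for all of them. It defines the required function $g$.

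*c) Uniqueness.* Absorb the normalizing constant into $g$. Let $f$ be a fixed point in a convex class containing $\eta$. In the notation of Lemma 3, $w_f=s/\mathbb E_f\,g(\eta)$.

Since $g$ is strictly increasing, Chebyshev's association inequality gives $\mathbb E_f[\eta\,g(\eta)]\ge s\,\mathbb E_f\,g(\eta)$. Equality holds only if $\eta=s$ on the level set of $f$. Therefore
$$0\ge\Delta(w_f,f,\eta)\ge\langle s^2/f\rangle-1=\langle(s-f)^2/f\rangle\ge0.$$
Equality holds throughout, so $f=s=\eta$. This proves Theorem 5.

*d) Preservation of rankings.* Fix an input, and write $\pi_y=p_{\rm tr}(y\mid x)$. Let $u_y$, $f_y$ and $w_y$ be the current logit, probability and weight of label $y$. The update is
$$u_y^+=u_y+\alpha(\pi_yw_y-Zf_y),\qquad Z=\sum_y\pi_yw_y\le W.$$
Suppose that $\pi_j>\pi_k$ and $\delta=u_j-u_k\ge0$. The two losses differ by $\delta$, so $|w_j-w_k|\le L\delta$. Also $f_j-f_k=f_j(1-e^{-\delta})\le\delta$. Hence
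$$u_j^+-u_k^+\ge\big(1-\alpha(L+W)\big)\delta+\alpha(\pi_j-\pi_k)w_j>0.$$
Induction from zero logits proves Proposition 6. ∎
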